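# Positivity of the Secrecy Capacity of Fast-Fading Gaussian Multipath Channels Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-antenna Gaussian wiretap channels with finitely many fading taps. The tap vectors are i.i.d. over time, take finitely many rational values with rational probabilities, and are known only at the receivers. The taps within one vector may be dependent. It is shown that no algorithm decides whether the secrecy capacity is positive, even if the legitimate link has 36 taps and the eavesdropper's link is a fixed non-fading Gaussian channel. Moreover, no algorithm approximates the high-power limit of the secrecy capacity within any fixed additive error, even for degraded channels with 13 taps for which this limit is finite. The same holds at unit power for the capacity of a point-to-point channel whose only noise is white Gaussian noise passed through 13 fading taps. In contrast, the secrecy capacity at any finite rational power can be computed to every precision.

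## I. Introduction

The information-theoretic study of secrecy goes back to Shannon [1]. Wyner [2] showed that channel noise allows a sender, Alice, to communicate with a receiver, Bob, while an eavesdropper, Eve, learns almost nothing. Csiszár and Körner [3] determined the largest such rate, the secrecy capacity, for all discrete memoryless channels. For fast-fading Gaussian channels whose realizations are unknown to Alice, an explicit formula is known when the two fading laws are suitably ordered [4]. Secure communication can also be possible when Eve's channel is better on average [5].

Whether capacities can be evaluated by a computer is a separate question. Boche, Grigorescu, Schaefer, and Poor constructed a computable noise spectrum with a non-computable capacity [6]. In [7], which is our starting point, they studied the flat fast-fading wiretap channel. They classified the difference of Bob's and Eve's ergodic rates in the arithmetical hierarchy and found that it can be a non-computable number. This difference equals the secrecy capacity under an ordering as in [4], but not in general. We work with the operational secrecy capacity throughout.

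In [6] and [7], the channel is given by a program, and a non-recursive set is built into the spectrum or into the tails of the fading law. The obstruction disappears when the channel is given by a finite table of rational numbers. For such tables, negative results are known for finite-state channels whose state can remember the input indefinitely [8], and for Gaussian networks with many nodes [9]. We know of none for a single Gaussian link with bounded i.i.d. fading and a short memory. Table I gives an overview.

**Table I.** Computability results.

| Quantity | Channel given by | Result |
|---|---|---|
| Capacity with colored Gaussian noise | a program | can be a non-computable number [6] |
| Rate difference with flat fading | a program | can be a non-computable number [7] |
| Capacity of finite-state channels | a table | not approximable [8] |
| Capacity of large Gaussian networks | a table | can be a non-computable number [9] |
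| Multipath secrecy capacity, positivity | a table | undecidable (Theorem 2) |
| Multipath secrecy capacity, high-power limit | a table | not approximable (Theorem 3) |
| Capacity with fading moving-average noise | a table | not approximable (Corollary 1) |
| Multipath secrecy capacity, finite power | a table | computable (Theorem 4) |

We keep the single antenna, the i.i.d. fading, and the receiver-only state information of [7]. We allow a fixed number of echoes and require the fading law to be a finite rational table. The most basic question about such a channel comes before any choice of rate or code.

**Question 1:** *Is there an algorithm that decides from the table whether secure communication at some positive rate is possible?*

The secrecy capacity often saturates as the power grows. Its limit is the best rate that any transmitter can reach.

**Question 2:** *Is there an algorithm that approximates this limit, or that produces converse bounds converging to it?*

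**Question 3:** *Is there an algorithm that approximates the secrecy capacity at a given finite power?*

In this work, we answer Questions 1 and 2 negatively and Question 3 positively. The undecidability in Question 1 is due to the secrecy requirement: the ordinary capacity is positive as soon as some tap can be nonzero.

Several ingredients of the proofs are known. Paterson [10] encoded Post's correspondence problem by matrices. Tsitsiklis and Blondel [11] showed that a rare vanishing product makes Lyapunov exponents inapproximable. Levy, Zeitouni, and Shamai [12] related high-power rates of banded fading channels to such exponents. Encoding a computation in a quadratic form with a clock follows Kitaev [13], and undecidable spectral problems appear in [14], [15].

The new difficulty is that a single-antenna channel applies only one linear form per time step, and i.i.d. fading supplies these forms in every possible order. Nothing groups them into matrices or keeps them synchronized. We give two constructions that control all such orders, one for the operator norm and one for the determinant.

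## II. Channel Model

For a real sequence $x$, let $\underline x_t=(x_t,x_{t-1},\dots,x_{t-L})$. The wiretap channel with $L+1$ taps is
$$Y_t=a_t\cdot\underline x_t+N_t,\qquad Z_t=b_t\cdot\underline x_t+N'_t .$$
The four sequences $(a_t),(b_t),(N_t),(N'_t)$ are independent, and each is i.i.d. The tap vectors $a_t,b_t\in\mathbb R^{L+1}$ are bounded, with entries indexed by $0,\dots,L$. The noises are standard Gaussian. Bob knows $(a_t)$, Eve knows $(b_t)$, and Alice knows only their laws.

The channel is *rational* if $a_t$ and $b_t$ take finitely many rational values with rational probabilities. A link is an *additive white Gaussian noise (AWGN) link with gain $g$* if its tap vector is always $(g,0,\dots,0)$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

An input $X\in\mathbb R^n$ is extended by zeros, and both receivers observe the times $1,\dots,n+L$. Their observations are
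$$\mathbf Y=(H_n,\;H_nX+N),\qquad \mathbf Z=(G_n,\;G_nX+N'),$$
where $H_n$ and $G_n$ are the $(n+L)\times n$ band matrices with $(t,s)$ entries $a_t(t-s)$ and $b_t(t-s)$.

**Definition 1.** A *code* of length $n$ and power $P$ consists of a stochastic encoder and a decoder. The encoder maps a uniform message $M\in\mathcal M_n$ to $X\in\mathbb R^n$ with $|X|^2\le nP$. The decoder maps $\mathbf Y$ to an estimate $\hat M$.

**Definition 2.** A rate $R$ is *achievable* if there are codes with $\liminf_n n^{-1}\log|\mathcal M_n|\ge R$, $\Pr[\hat M\ne M]\to0$, and $I(M;\mathbf Z)\to0$. The supremum of these rates is the *secrecy capacity* $C_S(P)$. We write $C_S(\infty)=\sup_PC_S(P)$.

Define
$$F_n(E)=\sup\,\big[I(U;\mathbf Y|Q)-I(U;\mathbf Z|Q)\big],$$
where the supremum is over Markov chains $(Q,U)-X-(\mathbf Y,\mathbf Z)$ with $X\in\mathbb R^n$ and $\mathbb E|X|^2\le E$.

**Theorem 1** ([3], [16], [17]). *Consider the memoryless wiretap channel whose single use is $X\mapsto(\mathbf Y,\mathbf Z)$. Its secrecy capacity with average energy $E>0$ per use is $F_n(E)$. Any encoding of a finite message into $k$ uses with mean total energy at most $kE$ satisfies $I(M;\mathbf Y^k)-I(M;\mathbf Z^k)\le kF_n(E)$.*

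Here [16] provides strong secrecy for general alphabets, and [17] treats the variable $Q$ required by the cost constraint. Continuous inputs reduce to finite ones by the quantization in the proof of Theorem 4.

Frames of $n$ symbols followed by $L$ zeros are independent uses of this memoryless channel. Together with Fano's inequality, this gives
$$\sup_n\frac{F_n((n+L)P)}{n+L}\le C_S(P)\le\liminf_{n\to\infty}\frac{F_n(nP)}n. \tag{1}$$

## III. Computability Framework

### A. Decidability and Approximability

A rational channel is a finite object, so a Turing machine can read it exactly.

**Definition 3.** Fix a class of rational channels. A property is *decidable* if one Turing machine determines, for every channel in the class, whether the property holds. A real quantity is *approximable within $\delta$* if one Turing machine returns, for every channel in the class, a rational number within $\delta$ of it. The quantity is a *computable function* if one machine does so with a rational $\delta>0$ as an additional input.

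All our results concern algorithms for classes of channels. We do not claim that any individual capacity below is a non-computable number.

### B. Post's Correspondence Problem

An *instance* consists of five pairs $(\varphi_i,\psi_i)$ of words over $\{1,2\}$. An *index word* is a string $w=1\,i_1\cdots i_n$ with $n\ge0$ and $i_k\in\{1,\dots,5\}$. Let $\varphi(w)$ and $\psi(w)$ be the corresponding concatenations. The word $w$ is a *solution* if $\varphi(w)=\psi(w)$.

It is undecidable whether an instance has a solution [18]. Fixing the first index is harmless, since each of the five pairs can be tried in the first position.

We use a variant of the encoding in [10]. For a word $s$, put $[s]=\sum_js_j4^{-j}\in[0,2/3]$. Define
$$v(w)=\begin{pmatrix}[\varphi(w)]-[\psi(w)]\\4^{-|\varphi(w)|}\\4^{-|\psi(w)|}\end{pmatrix},\qquad A_i=\begin{pmatrix}1&[\varphi_i]&-[\psi_i]\\0&4^{-|\varphi_i|}&0\\0&0&4^{-|\psi_i|}\end{pmatrix}.$$
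Then $v(wi)=A_iv(w)$, each $A_i$ is invertible, $\|A_i\|\le2$, and $|v(w)|\le2$.

We call the three coordinates of a vector in $\mathbb R^3$ $\Delta$, $p$, and $q$. For $v(w)$ we have $p>0$ and $|\Delta|\le1$, and
$$\Delta=0\ \text{ if $w$ is a solution},\qquad p\le12|\Delta|\ \text{ otherwise}. \tag{2}$$
To see the inequality, pad both words with zeros and let $k$ be the first position where they differ. Then $k\le|\varphi(w)|+1$ and $|\Delta|\ge4^{-k}-2\sum_{j>k}4^{-j}=4^{-k}/3$.

## IV. Computability of the Multipath Secrecy Capacity

This section answers the three questions in order. Lemmas 1–3 are proved in the Appendix.

**Theorem 2.** *Let Eve's link be AWGN with gain $6$. From an instance one can compute a set $\mathcal A\subset\mathbb Q^{36}$ of at most $126$ vectors with the following properties when Bob's tap vector is uniform on $\mathcal A$.*

1. *If the instance has a solution, then $C_S(P)>0$ for every $P>0$.*
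2. *Otherwise, Bob's channel is a degraded version of Eve's, and $C_S(P)=0$ for every $P>0$.*

*Hence, for every fixed $P>0$, it is undecidable whether a channel of this form has $C_S(P)>0$.*

*Proof.* By Lemma 1, it suffices to construct $\mathcal A$ such that
$$\mathcal E=36|x|^2-\sum_{t\in\mathbb Z}y_t^2,\qquad y_t=a_t\cdot\underline x_t,$$
is negative for some finitely supported $x$ and some choice of $a_t\in\mathcal A$ exactly when the instance has a solution.

We call input positions *cells* and output positions *rows*. Row $t$ *sees* the cells $t-35,\dots,t$.

*Step 1: The tap vectors.* We use seven symbols $\sigma$: a start symbol $S$, a test symbol $T$, and the letters $1,\dots,5$. Put $(\alpha_S,\beta_S)=(1,0)$. To $T,1,\dots,5$, in this order, assign
$$(\alpha_\sigma,\beta_\sigma)=\Big(\frac{k^2-1}{k^2+1},\frac{2k}{k^2+1}\Big),\qquad k=2,\dots,7 .$$
These seven unit vectors are pairwise linearly independent. Moreover, $\alpha_\sigma\ge1/2$ and $\alpha_T/\beta_T=3/4$.

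Let $\varepsilon\in(0,1)$ be a small rational number, fixed at the end independently of the instance. Put $\mu=36-2\varepsilon$ and $\eta=\varepsilon/1000$. For $\xi\in\mathbb R$ and $d,d'\in\mathbb R^3$, define
$$\begin{aligned}
R_S(\xi,d)&=\varepsilon|d|^2+\mu\big(|d|^2-|d-\eta\xi v(1)|^2\big),\\
R_i(d',d)&=\varepsilon|d'|^2+\varepsilon|d|^2+\mu\big(|d|^2-|d-\eta A_id'|^2\big),\\
R_T(d')&=\varepsilon|d'|^2-\varepsilon\tau(d'),\qquad\text{where }\ \tau(\Delta,p,q)=\frac{\Delta^2}2-\frac{p^2}{576}.
\end{aligned}$$
The terms containing $\mu$ are bounded in absolute value by $\varepsilon/10$ times the squared norm of the arguments. Hence each $R_\sigma$ is at most $2\varepsilon$ times that squared norm, and $R_i$ and $R_T$ are positive definite.

Put $\theta=1-\varepsilon/18$, so that $18(1-\theta^2)\in[\varepsilon,2\varepsilon]$. Then $\tilde R_S=R_S+18(1-\theta^2)\xi^2$ is also positive definite. Set $\tilde R_\sigma=R_\sigma$ for $\sigma\neq S$.

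There are rational linear forms $\ell_{\sigma,j}$, $0\le j\le17$, with
$$\ell_{\sigma,0}=\ell_{\sigma,1}=\ell_{\sigma,2}=0,\qquad\sum_j\ell_{\sigma,j}=0,\qquad\sum_j\ell_{\sigma,j}^2=\tilde R_\sigma. \tag{3}$$
Indeed, a positive definite rational form in at least four variables represents every positive rational number [19, Ch. IV]. Diagonalize $\tilde R_\sigma$ over $\mathbb Q$. Then apply this fact at most six times in the 14-dimensional space $\{z\in\mathbb Q^{15}:\sum_jz_j=0\}$, passing to an orthogonal complement each time. The forms can be found by search, and their coefficients are at most $\sqrt{3\varepsilon}$ in absolute value.

The set $\mathcal A$ has one tap vector for each of the $7\cdot18$ *types* $(\sigma,j)$. Suppose row $t$ has type $(\sigma,j)$. Its *anchor* is $s=t-j$, and its *clock cells* are $s$ and $s-18$. Write $d_s=(x_{s+1},x_{s+2},x_{s+3})$ and
$$c_t=\alpha_\sigma x_s+\beta_\sigma x_{s-18},\qquad\lambda_t=\beta_\sigma x_s-\alpha_\sigma x_{s-18}.$$
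The tap vector is defined by
$$y_t=\begin{cases}\theta c_t+\ell_{S,j}(x_s,d_s),&\sigma=S,\\ c_t+\ell_{i,j}(d_{s-18},d_s),&\sigma=i,\\ c_t+\ell_{T,j}(d_{s-18}),&\sigma=T.\end{cases}$$
By the first condition in (3), only cells seen by row $t$ occur here.

*Step 2: Two identities.* Let $n_r\le36$ be the number of rows that have $r$ as a clock cell. Since $c_t^2+\lambda_t^2=x_s^2+x_{s-18}^2$, every sequence of types satisfies
$$\mathcal E=\sum_r(36-n_r)x_r^2+\sum_t\lambda_t^2-\sum_t(y_t^2-c_t^2). \tag{4}$$

There is a *$\sigma$-block at $s$* if the rows $s,\dots,s+17$ have the types $(\sigma,0),\dots,(\sigma,17)$. Distinct blocks are disjoint. A row that lies in no block is *stray*. By (3), the sum of $y_t^2-c_t^2$ over a $\sigma$-block equals $R_\sigma$.

A *chain* consists of an $S$-block at some $s_0$ and the maximal run of letter blocks at $s_k=s_0+18k$, $k=1,\dots,n$. Let $i_1,\dots,i_n$ be their letters, and let $R^{(k)}$ be the form of the block at $s_k$. Put
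$$e_0=d_{s_0}-\eta x_{s_0}v(1),\qquad e_k=d_{s_k}-\eta A_{i_k}d_{s_{k-1}} .$$
For $0\le k\le n$, telescoping gives
$$\sum_{j=0}^k\big(36|d_{s_j}|^2-R^{(j)}\big)=\mu\sum_{j=0}^k|e_j|^2+\varepsilon|d_{s_k}|^2 . \tag{5}$$
Since $\|\eta A_i\|\le1/2$, the Cauchy–Schwarz inequality also gives
$$d_{s_k}=\eta^{k+1}x_{s_0}\,v(1i_1\cdots i_k)+\rho_k,\qquad|\rho_k|^2\le2\sum_{j=0}^k|e_j|^2 . \tag{6}$$

*Step 3: A solution gives $\mathcal E<0$.* Let $w=1i_1\cdots i_n$ be a solution. Place blocks $S,i_1,\dots,i_n,T,T,\dots$ at $0,18,36,\dots$. Rows at negative times are arbitrary.

Choose $N>n+1$. Put $x_0=1$ and $x_{18k}=(\alpha_\sigma/\beta_\sigma)x_{18(k-1)}$ for $1\le k\le N$, where $\sigma$ is the symbol of the block at $18k$. Put $d_{18k}=\eta^{k+1}v(1i_1\cdots i_k)$ for $0\le k\le n$. Set all other cells to zero.

The cells $18k$, $k\ge0$, have $n_r=36$, and the cells of $d_{18k}$ have $n_r=0$. All $e_k$ vanish, and $\lambda_t=0$ outside the block at $18(N+1)$. By (4) and (5),
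$$\mathcal E=\varepsilon\,\tau\big(\eta^{n+1}v(w)\big)+18\alpha_T^2x_{18N}^2 .$$
The first term is negative by (2) and does not depend on $N$. The second tends to zero as $N\to\infty$, because $\alpha_T/\beta_T<1$.

*Step 4: Without a solution, $\mathcal E\ge0$.* Fix a finitely supported $x$ and an arbitrary sequence of types. By changing rows far from the support of $x$, we may assume that there are only finitely many blocks. Below, $C$ denotes absolute constants.

Call a chain *closed* if there is a $T$-block at $s_{n+1}$ and some block at $s_{n+2}$. Otherwise call it *open*. A closed chain *owns* the cells of $d_{s_k}$ for $0\le k\le n$. An open chain owns them for $0\le k\le n-2$.

An owned cell of $d_{s_k}$ is seen only by rows of the blocks at $s_k,s_{k+1},s_{k+2}$. It therefore has $n_r=0$, is seen by no stray row, and enters only the forms of the blocks at $s_k$ and $s_{k+1}$. No cell is owned twice. Thus (4) becomes
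$$\mathcal E=\mathcal E_1+36\sum_{r\text{ owned}}x_r^2-\sum_{\text{blocks}}R_\sigma-\sum_{t\text{ stray}}(y_t^2-c_t^2), \tag{7}$$
where
$$\mathcal E_1=\sum_{r\text{ not owned}}(36-n_r)x_r^2+\sum_t\lambda_t^2\ \ge 0.$$

Call a cell $r$ *pinned* if it is not owned and one of two conditions holds: either $n_r<36$, or $r$ is a clock cell of two rows $t,t'$ with the same anchor and different symbols. In the second case, linear independence gives $x_r^2\le C(\lambda_t^2+\lambda_{t'}^2)$. Hence
$$\sum_{r\text{ pinned}}x_r^2\le C\mathcal E_1 . \tag{8}$$

We use two facts about cells that are not owned.

(a) Such a cell is pinned if some row sees it without having it as a clock cell.

(b) If there is no block at $s$, then such a cell is pinned if it equals $s$ or $s-18$.

Fact (a) holds because then $n_r<36$. For (b), note that all the rows $s,\dots,s+17$ see both cells. If one of these rows has an anchor other than $s$, that anchor is not congruent to $s$ modulo $18$, and (a) applies. Otherwise, two of these rows have different symbols.

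We now bound the terms of (7).

*Stray rows.* By (a) and (b), every cell seen by a stray row is pinned. Also $|y_t^2-c_t^2|\le C\sqrt\varepsilon\,|\underline x_t|^2$. By (8), the stray rows together contribute at least $-C\sqrt\varepsilon\,\mathcal E_1$.

*Closed chains.* By (5), a closed chain, its owned cells, and its $T$-block contribute
$$\mu\sum_{j=0}^n|e_j|^2+\varepsilon\tau(d_{s_n}).$$
There is no solution, so (2) and (6) show that the coordinates of $d_{s_n}$ satisfy $|p|\le12|\Delta|+13|\rho_n|$. Hence $p^2\le288\Delta^2+338|\rho_n|^2$ and $\tau(d_{s_n})\ge-|\rho_n|^2$. By (6), the contribution is nonnegative.

*Open chains.* If $n\ge2$, apply (5) and (6) with $k=n-2$. The owned cells and the blocks at $s_0,\dots,s_{n-1}$ contribute at least
$$\mu\sum_{j=0}^{n-2}|e_j|^2-\varepsilon|d_{s_{n-2}}|^2-2\varepsilon|d_{s_{n-1}}|^2\ \ge\ -8\varepsilon\eta^{2n-2}x_{s_0}^2-2\varepsilon|d_{s_{n-1}}|^2 .$$
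If $n\le1$, the $S$-block contributes at least $-2\varepsilon(x_{s_0}^2+|d_{s_0}|^2)$. In both bounds, the cells of the remaining vector $d$ are pinned by (a).

*Remaining blocks.* Every block not yet counted is a letter block or a $T$-block. Its form involves no owned cell, so by (a) it involves only pinned cells. The form is at most $2\varepsilon$ times the sum of their squares.

Each cell is seen by 36 rows. Combining these bounds with (8) therefore gives
$$\mathcal E\ge(1-C\sqrt\varepsilon)\,\mathcal E_1-C\varepsilon\sum_{\text{open chains}}4^{-n}x_{s_0}^2 . \tag{9}$$

It remains to bound $x_{s_0}$ for an open chain. Any block at $s_k$ gives $|x_{s_{k-1}}|\le2|x_{s_k}|+2|\lambda_{s_k}|$. An open chain ends in one of three ways.

- There is no block at $s_{n+1}$. Then $r=s_n$ is pinned by (b), since a clock cell is never owned.
- There is a $T$-block at $s_{n+1}$ and no block at $s_{n+2}$. Then $r=s_{n+1}$ is pinned for the same reason.
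- There is an $S$-block at $s_{n+1}$. Then $|x_{s_n}|=|\lambda_{s_{n+1}}|$.

Iterating backwards and applying the Cauchy–Schwarz inequality, we obtain
$$4^{-n}x_{s_0}^2\le C\Big(x_r^2+\sum_k\lambda_{s_k}^2\Big).$$
The sum runs over those $k\in\{1,\dots,n+1\}$ for which there is a block at $s_k$. The term $x_r^2$ is absent in the third case.

Different chains use different rows $s_k$, $k\ge1$, and different cells $r$. Hence the sum in (9) is at most $C\mathcal E_1$. It follows that $\mathcal E\ge(1-C\sqrt\varepsilon)\mathcal E_1\ge0$ once $\varepsilon$ is a sufficiently small absolute constant. ∎

**Remark 1.** Against an AWGN eavesdropper, both fading and multipath are needed for undecidability. With one tap, Lemma 1 reduces to the test $\max|a|>g$. Without fading, it asks whether the magnitude of the frequency response exceeds $g$ somewhere, which is decidable by real algebra.

**Remark 2.** The criterion of Lemma 1 depends only on the convex hull of $\mathcal A\cup(-\mathcal A)$. For small $\varepsilon$, the types $(S,j)$ and $(T,j)$ span $\mathbb R^{36}$, so this rational polytope has nonempty interior. Theorem 2 therefore also holds when Bob's taps have the uniform density on the polytope. It does not depend on the fading law having atoms.

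**Remark 3.** In the class of Theorem 2, the channels with $C_S(P)>0$ are recursively enumerable, since one can search for a rational $x$ in Lemma 1. The channels with $C_S(P)=0$ are therefore not recursively enumerable. For every sound, recursively axiomatized proof system, some channel in the class has zero secrecy capacity but no proof of this fact in the system.

We turn to Question 2. Let $\mathcal D$ be the class of channels with the following properties.

- Eve's tap vector is uniform on a finite set $\mathcal B\subset\mathbb Z^{13}$, and $b(12)\ne0$ for all $b\in\mathcal B$.
- Bob's link is AWGN with gain $g=\sum_l\max_{b\in\mathcal B}|b(l)|$.

By Lemma 2, these channels are degraded and satisfy $C_S(\infty)\le\log g$.

**Theorem 3.** *For every $\delta>0$, the limit $C_S(\infty)$ is not approximable within $\delta$ on $\mathcal D$. This remains true when $|\mathcal B|$ is bounded by a suitable absolute constant.*

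*Proof.* Let $L=12$. Given an instance, compute the sets $\mathcal C,\mathcal U\subset\mathbb Q^{12}$ of Lemma 3. Form the *step vectors* $(1,-c)$ for $c\in\mathcal C$ and the *test vectors* $(0,u)$ for $u\in\mathcal U$. Scale each of them to an integer vector $b^0$, and let the integer $B$ bound their norms. For an integer $K>B$, let $\mathcal B$ consist of the vectors
$$b(l)=K^{L-l}b^0(l),\qquad0\le l\le L .$$

For a set $I$ of $n$ rows of $G_n$, put $\operatorname{ex}(I)=\sum_{t\in I}t-n(n+1)/2\ge0$. The minor on the rows $I$ is $K^{Ln-\operatorname{ex}(I)}$ times the corresponding minor formed from the vectors $b^0$. The latter is an integer, and by Hadamard's inequality its absolute value is at most $B^n$.

Let $m_n$ be the least value of $\operatorname{ex}(I)$ over the nonzero minors. The Cauchy–Binet formula gives
$$K^{2(Ln-m_n)}\le\det(G_n^{\mathsf T}G_n)\le(n+L)^LB^{2n}K^{2(Ln-m_n)} . \tag{10}$$

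*Suppose there is no solution.* We show that $m_n\le n+L$ for every realization. If there is no test vector at the times $1,\dots,n$, then $m_n=0$. Otherwise, let $t_1<\dots<t_k$ be those of these times at which a test vector occurs. Group rows and columns as follows:

- rows $1,\dots,t_1-1$ with columns $1,\dots,t_1-1$;
- for $i<k$, rows $t_i+1,\dots,t_{i+1}$ with columns $t_i,\dots,t_{i+1}-1$;
- rows $t_k+1,\dots,n$ and one row $t'>n$ with columns $t_k,\dots,n$.

Test vectors have $b(0)=0$, so the resulting square matrix is block lower triangular. We check its diagonal blocks using the vectors $b^0$.

The first block is triangular with nonzero diagonal. In each other block, the step rows among $1,\dots,n$ have a one-dimensional kernel. It is spanned by a shift of the sequence $x$ in Lemma 3. In a middle block, the test row does not annihilate this sequence, by that lemma.

In the last block, let $s$ be the last position where the sequence is nonzero. Row $s+L$ does not annihilate the sequence, since $b(L)\ne0$. Hence $s+L>n$, and we choose $t'=s+L$.

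The minor is therefore nonzero, and $\operatorname{ex}(I)=t'-t_1\le n+L$.

*Suppose there is a solution.* Choose $c_1,\dots,c_k,u$ with $V=0$ in Lemma 3. Consider the pattern consisting of a fixed test vector, the step vectors of $c_1,\dots,c_k$, and the test vector of $u$. Let $t^*$ be the time at which this pattern is first completed in $b_1,b_2,\dots$. Then $\mathbb Et^*<\infty$.

Let $n\ge t^*$. The first $t^*$ rows involve only the first $t^*-1$ columns. In the matrix formed from the vectors $b^0$, they also annihilate a nonzero vector on these columns: the sequence of Lemma 3, started at the first time of the pattern. Their rank is thus at most $t^*-2$.

For every nonzero minor, the $i$-th smallest element of $I$ is then at least $i+2$ whenever $i\ge t^*-1$. Hence $m_n\ge2(n-t^*)$. This bound holds trivially for $n<t^*$.

Now insert both bounds into (10) and apply Lemma 2. We obtain
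$$\begin{aligned}C_S(\infty)&\le\log g-11\log K&&\text{if there is no solution},\\ C_S(\infty)&\ge\log g-11\log K+\log(K/B)&&\text{if there is a solution}.\end{aligned}$$
Choose $K$ with $\log(K/B)>2\delta+1$. An approximation within $\delta$ would then decide the instance. The bound on $|\mathcal B|$ comes from Lemma 3. ∎

The same construction gives a result at finite power without an eavesdropper. It is a finitely described counterpart of the colored-noise result in [6].

**Corollary 1.** *For $\mathcal B$ and $g$ as in $\mathcal D$, consider the channel*
$$Y_t=gx_t+\sum_{l=0}^{12}b_t(l)W_{t-l},\qquad t=1,\dots,n,$$
*with unit input power. Here $(W_t)_{t\in\mathbb Z}$ is standard white Gaussian noise, there is no other noise, and only the receiver knows $(b_t)$. For every $\delta>0$, the capacity $C$ of this channel is not approximable within $\delta$.*

*Proof.* The noise vector is $G'_nW$ for an $n\times(n+L)$ band matrix $G'_n$ of full row rank. Put $h'_n=\frac12\mathbb E\log\det(G'_nG_n'^{\mathsf T})$. By Fischer's inequality this sequence is subadditive, so $h'_n/n\to h'=\inf_nh'_n/n$.

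The average output power is at most $2g^2$. Hence the mutual information of any block is at most $\frac n2\log(2g^2)-h'_n$. A standard Gaussian input gives at least $n\log g-h'_n$, and blocks separated by $L$ unused symbols have independent noises. Therefore
$$\log g-h'\le C\le\log g-h'+\tfrac12\log2 .$$
By Theorem 3, it suffices to show that $h'$ equals the number $h$ in Lemma 2.

Fix $\rho>0$ and add $\rho I$ inside the determinants defining $h_n$ and $h'_n$. Both sequences remain subadditive. The matrices $G_n$ and $G'_n$ arise from the same square matrix by adding $L$ rows and $L$ columns, respectively. Both have norm at most $g$.

The two modified sequences thus differ by at most $L\log(1+g^2/\rho)$. After division by $n$, they have the same limit and hence the same infimum. Taking the infimum over $\rho$ gives $h'=h$. ∎

Finally, we answer Question 3.

**Theorem 4.** *The secrecy capacity $C_S(P)$ is a computable function of the rational channel and the rational power $P>0$.*

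*Proof.* The table gives a rational bound $\Theta$ on $\|H_n\|^2$ and $\|G_n\|^2$ that is valid for all $n$. We may assume $L\ge1$. Fix $n\ge L$ and put $E=(n+L)P$.

Pad a given code with zeros so that all observations fit into $k$ frames of length $n+L$, with $k$ minimal. Then set the last $L$ input symbols of each frame to zero. This affects at most $2Lk$ outputs of each receiver.

Both before and after the change, these outputs have total signal energy at most $k\Theta E$. By the Gaussian entropy bound, deleting them reduces a receiver's information about $M$ by at most $kL\log(1+\Theta E/(2L))$. After the change, the frames are independent channel uses. Theorem 1, Fano's inequality, and (1) give
$$0\le C_S(P)-\frac{F_n(E)}{n+L}\le\frac{2L}{n+L}\log\Big(1+\frac{\Theta E}{2L}\Big).$$
The right side tends to zero effectively, so it remains to compute $F_n(E)$.

Let $D$ be a large integer. If $|X|>D$, put $\hat X=0$. Otherwise, obtain $\hat X$ by rounding each coordinate of $X$ toward zero to a multiple of $1/D$. This does not increase the energy. Let $\hat{\mathbf Y}$ be Bob's observation for the input $\hat X$. For $J=Q$ and for $J=(Q,U)$,
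$$I(X;\mathbf Y|J)=I(\hat X;\mathbf Y|J)+I(X;\mathbf Y|\hat X,J).$$

Let $\pi=\Pr[|X|>D]\le E/D^2$, and let $h_2$ be the binary entropy. Conditioning on whether $|X|>D$ bounds the last term by
$$h_2(\pi)+\frac{(n+L)\pi}2\log\Big(1+\frac{\Theta E}{(n+L)\pi}\Big)+\frac{\Theta n}{2D^2}.$$

The laws of $(J,\hat X,\mathbf Y)$ and $(J,\hat X,\hat{\mathbf Y})$ are within total variation $\pi+\sqrt{\Theta n}/D$. Also, $\hat X$ takes at most $(2D^2+1)^n$ values. Uniform continuity of conditional entropy therefore gives
$$|I(X;\mathbf Y|J)-I(\hat X;\hat{\mathbf Y}|J)|=O(D^{-1}\log D),$$
with a constant computable from $n,L,E,\Theta$. The same holds for Eve.

Since $I(U;\mathbf Y|Q)=I(X;\mathbf Y|Q)-I(X;\mathbf Y|Q,U)$, we may restrict $X$ to a finite grid with a known, arbitrarily small error. The support lemma then bounds the alphabets of $Q$ and $U$. What remains is the maximum of a computable, effectively uniformly continuous function on a rational polytope. Such a maximum is computable. ∎

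**Remark 4.** Theorem 4 with $P=1,2,\dots$ yields computable achievability bounds that converge to $C_S(\infty)$. By Theorem 3, no algorithm produces converse bounds that converge to $C_S(\infty)$ for every channel in $\mathcal D$. Likewise, no algorithm finds a power at which the secrecy capacity is within one bit of its limit.

**Remark 5.** Theorems 2 and 4 are consistent because a positive secrecy capacity can be extremely small. Together they show that the nonzero values of $C_S(1)$ in the class of Theorem 2 have no positive lower bound computable from the table.

## V. Conclusions

We have studied single-antenna Gaussian wiretap channels with finitely many taps and a finite rational i.i.d. fading law. Their secrecy capacity can be computed to any precision at every finite rational power. Nevertheless, it is undecidable whether it is positive, already with 36 taps and an AWGN eavesdropper. Its high-power limit cannot be approximated within any fixed error, already for degraded channels with 13 taps. Neither result needs heavy tails, a channel specified by a program, or a large network.

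Our constructions use dependence among the taps at a given time. It remains open whether the results hold for independent taps, and what the smallest number of taps is for which they hold.

## Appendix

The signaling in the first lemma is related to the on-off scheme of [5].

**Lemma 1.** *Let Eve's link be AWGN with gain $g>0$, and let $\mathcal A$ be the support of Bob's tap vector. Suppose that*
$$\sum_t\max_{a\in\mathcal A}(a\cdot\underline x_t)^2\le g^2|x|^2$$
*for all finitely supported $x$. Then Bob's channel is a degraded version of Eve's, and $C_S(P)=0$ for all $P>0$. If the inequality fails for some such $x$, then $C_S(P)>0$ for all $P>0$.*

*Proof.* If the inequality holds, then $\|H_n\|\le g$ for every realization. Eve can draw her own copy of $H_n$, apply $H_n/g$ to $(Z_1,\dots,Z_n)$, and add Gaussian noise of covariance $I-H_nH_n^{\mathsf T}/g^2$. This simulates Bob's channel. Hence $F_n=0$, and (1) gives $C_S(P)=0$.

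Otherwise, after a shift, there are $x\in\mathbb R^n$ with $|x|=1$ and $g'>g$ such that $\Pr[|H_nx|\ge g']>0$. Consider the inputs $Ax$ and $0$. The $\chi^2$-divergences between the resulting output laws are
$$\chi_B^2=\mathbb Ee^{A^2|H_nx|^2}-1,\qquad\chi_E^2=e^{A^2g^2}-1$$
for Bob and Eve, respectively. Both are finite. Fix $A$ so large that $\chi_B^2>\chi_E^2$.

Let $U$ be a fair bit. If $U=0$, send $0$. If $U=1$, send $Ax$ with probability $2\rho$ and $0$ otherwise. For either receiver, let $\nu_\rho$ be the output law when $Ax$ is sent with probability $\rho$.

We have $0\le(1+z)\log(1+z)-z\le z^2$ for $z\ge-1$. Dominated convergence therefore gives $D(\nu_\rho\|\nu_0)=\rho^2\chi^2/2+o(\rho^2)$. The receiver's information about $U$ is
$$\tfrac12D(\nu_{2\rho}\|\nu_0)-D(\nu_\rho\|\nu_0)=\tfrac12\rho^2\chi^2+o(\rho^2).$$
For small $\rho$, we thus have $I(U;\mathbf Y)>I(U;\mathbf Z)$ and $\mathbb E|X|^2=\rho A^2\le nP$. Now apply (1). ∎

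**Lemma 2.** *For a channel in $\mathcal D$, Eve's channel is a degraded version of Bob's. With $h_n=\frac12\mathbb E\log\det(G_n^{\mathsf T}G_n)$,*
$$C_S(\infty)=\log g-h,\qquad h=\lim_n\frac{h_n}n=\inf_n\frac{h_n}n\ge0 .$$

*Proof.* The last $n$ rows of $G_n$ form a triangular matrix with nonzero diagonal. Hence the determinant is a positive integer, and $h_n\ge0$. Fischer's inequality shows that $h_n$ is subadditive.

Bob's observation is equivalent to $X+N_1$, where $N_1$ has covariance $g^{-2}I$. Given $G_n$, Eve's observation is equivalent to $X+N_2$, where $N_2$ has covariance $(G_n^{\mathsf T}G_n)^{-1}$. Since $\|G_n\|\le g$, we may write $N_2$ as $N_1$ plus an independent Gaussian vector. This proves degradedness.

Adding independent noise does not decrease differential entropy. So every input of finite mean energy satisfies
$$0\le I(X;\mathbf Y)-I(X;\mathbf Z)\le n\log g-h_n .$$
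Apply the upper bound conditionally on $Q$ and the lower bound conditionally on $(Q,U)$. This gives $F_n(E)\le n\log g-h_n$. The choice $U=X\sim\mathcal N(0,PI)$ approaches this value as $P\to\infty$. The claim follows from (1). ∎

**Lemma 3.** *From an instance one can compute nonempty finite sets $\mathcal C,\mathcal U\subset\mathbb Q^{12}$ with the following properties. Their sizes are bounded by an absolute constant, and all their vectors have a nonzero last entry. For $n\ge0$, $c_1,\dots,c_n\in\mathcal C$, and $u\in\mathcal U$, define*
$$x_t=0\ \ (t<0),\qquad x_0=1,\qquad x_t=\sum_{l=1}^{12}c_t(l)x_{t-l}\ \ (1\le t\le n),\qquad V=\sum_{l=1}^{12}u(l)x_{n+1-l}.$$
*Then $V=0$ for some choice if and only if the instance has a solution.*

*Proof.* We first express the intended computation by recurrences with positive coefficients, in the spirit of Turakainen [20]. We then attach a rapidly growing label signal, so that the last departure from the intended order cannot be canceled.

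*Step 1: Honest runs.* The *labels* are $*$, $\diamond$, and the pairs $(i,j)$ with $0\le i\le5$ and $1\le j\le6$. The *honest run* of an index word $w=1i_1\cdots i_k$ assigns labels and values $e_t$ as follows.

- Times $t\le0$ have label $*$, with $e_0=1$ and $e_t=0$ for $t<0$.
- Time $1$ has label $\diamond$, with $e_1=-1$.
- Then follow groups $r=0,\dots,k$ of six times each. Group $r$ has the labels $(i_r,1),\dots,(i_r,6)$, where $i_0=0$. Its values are $\Delta,-\Delta,p,-p,q,-q$, where $(\Delta,p,q)=v(1i_1\cdots i_r)$.

The times $0,1$ form a *pair*, and each group consists of three pairs. The two values in a pair sum to zero.

A *context* is the string of labels at the times $t-11,\dots,t-1$ of an honest run, where $t\ge1$. A *step rule* is a context together with a possible label at time $t$. A *test rule* is a context that ends in a label $(i,6)$. The *start rule* is the step rule with label $\diamond$. Its context consists only of the label $*$.

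Fix a rule other than the start rule. We claim that the values in its context are linear functions of the values of the pairs lying wholly inside the context, with coefficients depending only on the rule. For a step rule, we claim the same of $e_t$.

If the context contains $\diamond$, the labels determine all these values. Moreover, some pair inside the context is nonzero: either $(e_0,e_1)$ or the pair $(p,-p)$ of group $0$. If the context does not contain $\diamond$, it contains a full group. The neighboring groups are obtained from that group by matrices $A_i^{-1}$ and $A_{i'}$, which the labels identify. This proves the claim.

For each step rule other than the start rule, we can now compute rational coefficients $\kappa(1),\dots,\kappa(11)\ge1$ such that
$$e_t=\sum_{l=1}^{11}\kappa(l)e_{t-l}$$
wherever the rule occurs in an honest run. First give coefficient $1$ to every position outside the complete pairs. Next, use the claim to choose the coefficients on the pairs. Finally, add a large constant to both coefficients of every pair.

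For the start rule, take $\kappa(1)=-1$ and $\kappa(l)=1$ for $l\ge2$.

For a test rule, the same method gives coefficients $\kappa(l)\ge1$ with $\sum_l\kappa(l)e_{t-l}=0$. Add a number $\zeta\in(0,1)$ to $\kappa(6)$. The sum then equals $\zeta\Delta$, where $\Delta$ belongs to the last group. Let $B_0$ bound all $|\kappa(l)|$, independently of $\zeta$.

*Step 2: The vectors.* Number the labels other than $*$ by $1,\dots,37$. For a large integer $\Lambda$, put
$$\Gamma=\Lambda^{38},\qquad\gamma_m=\Gamma+\Lambda^m\ \ (1\le m\le37),\qquad\gamma_*=-1,\qquad\zeta=\frac1{4\Gamma}.$$
All lower bounds on $\Lambda$ needed below are computable from $B_0$.

Let a rule be applied at time $t$, and let $m$ be the label that its context assigns to time $s=t-l$. The rule *reads* time $s$ as
$$\hat e_{t,s}=x_s-\gamma_mx_{s-1}.$$
A step rule with new label $m'$ sets
$$x_t=\gamma_{m'}x_{t-1}+\sum_l\kappa(l)\hat e_{t,t-l},$$
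and a test rule returns $V=\sum_l\kappa(l)\hat e_{t,t-l}$.

These linear forms define $\mathcal C$ and $\mathcal U$. Their last entries have the form $-\kappa(11)\gamma_m\ne0$. The number of rules does not depend on the instance.

If the rules of the honest run of $w$ are applied, induction shows that every reading of time $s$ equals $e_s$. Hence $V=\zeta\Delta$, with $\Delta$ taken from $v(w)$. A solution therefore gives $V=0$.

*Step 3: Arbitrary sequences.* Apply arbitrary step rules at the times $1,\dots,n$ and a test rule at time $n+1$. Let $\kappa_t$ be the coefficients used at time $t$. For $1\le t\le n$, let $m(t)$ be the new label of the rule at time $t$, and now define $e_t=x_t-\gamma_{m(t)}x_{t-1}$.

For large $\Lambda$, induction gives
$$\tfrac12\Gamma x_{t-1}\le x_t\le2\Gamma x_{t-1},\qquad|e_t|\le8B_0x_{t-1}\qquad(1\le t\le n). \tag{11}$$
Indeed, the bounds at earlier times imply that every reading of a time $s\ge0$ is at most $4x_s$ in absolute value. Readings of negative times are zero.

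Let $s$ be the last time in $\{1,\dots,n\}$ that some rule reads with a label other than $m(s)$. Put $s=0$ if there is no such time. Every time $t>s$ is read as $e_t$. A start rule at a time $t\ge2$ misreads time $t-1$. Hence all rules at times $t\ge s+2$ have coefficients at least $1$.

Define $\omega_{n+1}=1$ and $\omega_t=\sum_l\kappa_{t+l}(l)\omega_{t+l}$ for $s<t\le n$, omitting terms with $t+l>n+1$. Then
$$1\le\omega_{t+1}\le\omega_t\le11B_0\,\omega_{t+1}.$$
Substituting for $e_n,\dots,e_{s+1}$ in turn gives
$$V=\sum_{t=s+1}^{n+1}\omega_t\sum_{l=t-s}^{11}\kappa_t(l)\,\hat e_{t,t-l}. \tag{12}$$

*Case 1: The rule at time $s+1$ is not the start rule.* All coefficients in (12) are positive. If $s=0$, time $0$ is read as $1$ and earlier times are read as $0$, so $V>0$.

Let $s\ge1$, and let $\hat m_t$ be the label with which rule $t$ reads time $s$. That reading equals $e_s+(\gamma_{m(s)}-\gamma_{\hat m_t})x_{s-1}$. By (11) and (12),
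$$\frac V{\omega_{s+1}x_{s-1}}=\sum_t\pi_t\,(\gamma_{m(s)}-\gamma_{\hat m_t})+O(1).$$
The sum has at most eleven terms, and the weights $\pi_t$ lie between two positive constants. These constants and the error term depend only on $B_0$. At least one $\hat m_t$ differs from $m(s)$, so one of the following holds.

- Some $\hat m_t$ equals $*$. These terms are positive and of order $\Lambda^{38}$, while the others are $O(\Lambda^{37})$.
- No $\hat m_t$ equals $*$, and $m=\max_t\hat m_t$ exceeds $m(s)$. The terms with $\hat m_t=m$ are negative and of order $\Lambda^m$, while the others are $O(\Lambda^{m-1})$.
- No $\hat m_t$ equals $*$, and all $\hat m_t\le m(s)$. All terms are nonnegative, and at least one is of order $\Lambda^{m(s)}$.

For large $\Lambda$, it follows in each case that $V\ne0$.

*Case 2: The rule at time $s+1$ is the start rule.* All times after $s$ are read with their true labels. Hence $m(s+1),\dots,m(n)$ follow one another as in an honest run, and the test rule forces $m(n)$ to end a group. They are therefore the labels of the honest run of some index word $w$, shifted by $s$.

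In any context, only the label $*$ precedes $\diamond$. So the rules at the times $s+1,\dots,n+1$ are exactly those of this honest run. Equation (12) becomes
$$V=\sum_{j=0}^{10}\Omega_j\,(x_{s-j}+x_{s-j-1}),$$
where the $\Omega_j$ depend only on $w$.

Evaluating on the unshifted honest run gives $\Omega_0=\zeta\Delta$, with $\Delta$ taken from $v(w)$. The only negative coefficient, $\kappa_{s+1}(1)$, enters only $\Omega_0$. Thus $\Omega_j\ge1$ for $j\ge1$.

If $s\ge1$, then (11) gives $V\ge(1-3\zeta\Gamma)x_{s-1}>0$. If $s=0$, then $V=\zeta\Delta$, which by (2) vanishes only when $w$ is a solution. ∎
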